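# Truncated Neumann Series over Semirings: A Radix-10 Kernel and a Fibonacci Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Radix kernels evaluate $S_k(A)=I+A+\cdots+A^{k-1}$ in about $1.58\log_2 k$ matrix products, but they rely on subtraction. We ask what can be done with additions and multiplications alone, that is, by *semiring schemes*, whose scalar weights are nonnegative integers. In this model the best rate we know of is that of ternary splitting, $1.89\log_2 k$, and the degree-doubling bound gives only $\log_2 k$.

We improve both sides. An exact radix-10 update with six products and unit weights evaluates $S_k$ in $(6/\log_2 10+o(1))\log_2 k\approx1.81\log_2 k$ products, for every $k$ and over every semiring. Conversely, a semiring scheme that evaluates $S_k$ with $p$ products must satisfy $k\le F_{p+3}$, where $F_n$ is the $n$th Fibonacci number. It therefore needs at least $1.44\log_2 k-2$ products. Allowing spillover beyond degree $k-1$ weakens this bound only to $k\le2F_{p+3}$. The best coefficient for semiring schemes thus lies between $1.44$ and $1.81$; we do not determine its exact value.

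## 1. Introduction

The truncated Neumann series

$$S_k(A)=I+A+A^2+\cdots+A^{k-1}\tag{1}$$

is defined using only sums and products. It counts walks of bounded length in a graph, gives expected visit counts of a Markov chain, and sums path weights in weighted automata [13]. In these uses subtraction is often unavailable or unwelcome. The scalars may form only a semiring, or they may be nonnegative numbers whose small entries must be computed to high relative accuracy. For dense matrices the cost is governed by the number of matrix products.

Splitting methods need $O(\log k)$ products, so the quantity of interest is the coefficient of $\log_2 k$. Binary and ternary splitting give $2$ and $1.89$ [2, 3]. Radix kernels do better: $1.72$ for radix 5 [4, 5], and $1.58$ for Sao's exact radix-9 kernel [1]. Sao also reports $1.54$ for a numerically computed radix-15 kernel with *spillover*, that is, extra terms above the target degree.

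Each of these kernel methods subtracts. This raises two questions. Is ternary splitting the best method that uses only additions and multiplications? If it is not, can such methods approach the coefficient $1$ permitted by degree doubling?

The answer to both is no. We make three contributions.

First, we give a radix-10 update that costs six products and has all weights equal to one (Theorem 3.1). It lowers the semiring coefficient from $1.89$ to $1.81$, for arbitrary $k$ (Theorem 3.2).

Second, we show that with nonnegative integer weights, the reachable length grows at most like the Fibonacci numbers (Theorem 4.1). Every semiring scheme therefore has coefficient at least $\log_\varphi2\approx1.44$, where $\varphi=(1+\sqrt5)/2$. This holds with or without spillover, and whether or not the scheme is built from radix updates. To our knowledge, it is the first bound with a coefficient above $1$ for this problem.

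Third, we extend the bound to arbitrary scalar weights under a structural restriction: powers are formed by multiplying powers, and no other product feeds both factors of a later one (Theorem 5.1).

Section 2 fixes the model and locates the signs in the known kernels. Section 3 presents the radix-10 kernel, and Section 4 proves the lower bound. Section 5 treats general weights and compares methods. Section 6 tabulates product counts, and Section 7 discusses related work.

## 2. Background

We write $z$ for the indeterminate that stands for $A$, and $[f]_j$ for the coefficient of $z^j$ in $f$. As in [1], products are counted and linear combinations are free.

### 2.1 Semiring Schemes

**Definition 2.1 (Scheme).** A *scheme with $p$ products* is a sequence of polynomials

$$g_i=L_iR_i,\qquad i=1,\dots,p,$$

together with an output $f$. The factors $L_i,R_i$ are linear combinations of $1,z,g_1,\dots,g_{i-1}$. The output is a linear combination of $1,z,g_1,\dots,g_p$. In a *semiring scheme*, all weights in these combinations are nonnegative integers.

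Semiring schemes are the straight-line programs built from $I$ and $A$ by addition and multiplication. If one returns $S_k(A)$ for all $1\times1$ nonnegative integer matrices, then $f=S_k$ as a polynomial. It is then correct over every semiring.

A product can at most double the degree, so any scheme for $S_k$ satisfies $k\le2^p+1$. Special semirings come close to this limit. When addition is idempotent, $S_k(A)=(I+A)^{k-1}$, which takes $(1+o(1))\log_2k$ products [6]. A better lower bound must therefore use the fact that each power occurs *exactly once* in (1).

### 2.2 Splitting Methods

Let $T_m(B)=I+B+\cdots+B^{m-1}$. A radix-$m$ update takes $(S_n,A^n)$ to $(S_{mn},A^{mn})$ by setting $B=A^n$ and computing

$$S_{mn}=S_n\cdot T_m(B),\qquad A^{mn}=B^m.\tag{2}$$

An update that costs $C$ products has coefficient $C/\log_2m$. Forming every power $B^2,\dots,B^m$ gives $C=m$, which is best at $m=3$.

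Kernel methods evaluate $T_m$ without most of these powers. They then recover $B^m$ by telescoping:

$$B^m=I-(I-B)\,T_m(B).\tag{3}$$

### 2.3 Prior Work: Signs in the Known Kernels

The quinary kernel $T_5(B)=I+B+B^2+B^2(B+B^2)$ uses two products and no subtraction. Its update, however, depends on (3). Reaching $B^5$ from $B^2$ by multiplying powers takes two further products, which raises the coefficient to $5/\log_25\approx2.15$.

The radix-9 kernel of [1] has a negative weight inside the kernel itself. This sign cannot be removed, even if fractional weights are allowed.

**Proposition 2.2 (The sign in radix 9).** *No scheme with three products and nonnegative real weights has output $T_9$.*

*Proof.* To reach degree 8, the three products must have degrees 2, 4 and 8, and both factors of the last must have degree 4. The span of $1,z,g_1,g_2$ has a basis $1,z,z^2,V$ with $V=z^4+vz^3$. Rescale the last two factors to be monic, and absorb their constant terms into the linear part. This gives

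$$T_9=(V+az^2+bz)(V+a'z^2+b'z)+\gamma V+(\text{terms of degree}\le2),$$

with $a,b,a',b'\ge0$. Comparing degrees 7, 6, 5 and 4 yields

$$v=\tfrac12,\qquad a+a'=\tfrac34,\qquad b+b'=\tfrac58,\qquad\gamma=\tfrac{11}{16}-aa'.$$

The coefficient of $z^3$ is then

$$ab'+a'b+\tfrac12\gamma\le\tfrac34\cdot\tfrac58+\tfrac{11}{32}=\tfrac{13}{16}<1,$$

a contradiction. ∎

**Open questions.** Neither known exact kernel gives a semiring update that beats radix 3. It remains to decide whether another kernel does, and how far such kernels can go. Sections 3 and 4 take up these questions in turn.

## 3. Radix-10 Kernel

Without telescoping, an update must reach $B^m$ by multiplying powers. Those products are paid for in any case, so a good kernel should reuse them.

**Derivation strategy.** The chain $1,2,4,5,10$ reaches $B^{10}$ in four products. It supplies the exponents $0,1,2,4,5$, and every other exponent below 10 is a sum of two of these. We look for one product of two sums that generates each missing exponent exactly once.

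**Theorem 3.1 (Radix-10 update in 6 products).** *Over any semiring, the following steps compute $(S_{10n},A^{10n})$ from $S_n$ and $B=A^n$:*

1. $U:=B\cdot B$  (MM1)
2. $V:=U\cdot U$  (MM2)
3. $X:=V\cdot B$  (MM3)
4. $W:=(U+V)(B+V+X)$  (MM4)
5. $S_{10n}:=S_n\cdot(I+B+U+V+W)$  (MM5)
6. $A^{10n}:=X\cdot X$  (MM6)

The saving comes from $X=B^5$, which is both an ingredient of the kernel and the square root of the next power.

*Proof.* We have $U=B^2$, $V=B^4$ and $X=B^5$. Hence

$$W=(B^2+B^4)(B+B^4+B^5)=B^3+B^5+B^6+B^7+B^8+B^9.$$

Adding $I+B+B^2+B^4$ gives $T_{10}(B)$, and (2) applies. ∎

The first update needs no MM5 and the last needs no MM6, so $k=10^r$ costs $6r-2$ products. Brauer's windowing method [6] extends the rate to all lengths.

**Theorem 3.2 (Arbitrary length).** *For every $k>10$, a semiring scheme computes $S_k$ with at most*

$$6\log_{10}k+O\!\left(\frac{\log k}{\log\log k}\right)$$

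*products.*

*Proof.* Let $b\ge1$ and $M=10^b$. Compute $A^2,\dots,A^{M-1}$. Additions then give $S_s$ for all $s<M$, with $S_0=0$.

Read the base-$M$ digits of $k$ from the top, and maintain $(S_n,A^n)$ for the number $n$ read so far. For each new digit $s$, apply $b$ radix-10 updates, followed by

$$S_{Mn+s}=S_{Mn}+A^{Mn}S_s,\qquad A^{Mn+s}=A^{Mn}A^s.$$

The total is at most

$$M+(6b+2)\log_Mk=6\log_{10}k+10^b+\tfrac2b\log_{10}k.$$

Take $b=\lceil\tfrac12\log_{10}\log_{10}k\rceil$. ∎

**Remark 3.3 (Entrywise accuracy).** Let $A$ be an entrywise nonnegative $d\times d$ floating-point matrix, and let $k=10^r$. Assume conventional matrix multiplication, unit roundoff $u$, and no underflow or overflow. Then the computed sum $\widehat S$ satisfies, entry by entry,

$$(1-u)^eS_k\le\widehat S\le(1+u)^eS_k,\qquad e=(k-1)d+7r.$$

To see this, track the exponent $e$ as in the standard analysis [12]. A product of nonnegative matrices adds the two exponents and $d$. A sum of two such matrices takes the larger exponent and adds one. Thus $A^j$ has exponent at most $(j-1)d$, and $T_{10}(A^n)$ at most $(9n-1)d+7$. Each update adds at most $9nd+7$, and summing over $n=1,10,\dots,10^{r-1}$ gives the claim.

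The radix-10 kernel has coefficient $6/\log_210\approx1.81$, so ternary splitting is not optimal over semirings. The next section limits further gains.

## 4. Fibonacci Bound

A semiring scheme can double its degree by squaring a power. It cannot square a sum of several powers, because the cross terms would appear twice. Its products therefore fall into two groups: those that build a table of powers, and those that combine table entries. We show that these two groups together give at most Fibonacci growth.

Let $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$.

**Theorem 4.1 (Fibonacci bound).** *Let a semiring scheme with $p$ products have output $f$.*

1. *If $f=S_k$, then $k\le F_{p+3}$. Hence $p\ge\log_\varphi k-2$.*
2. *If $f=S_k+O(z^k)$, with arbitrary spillover, then $k\le2F_{p+3}$. Hence $p\ge\log_\varphi k-4$.*

The proof has two parts. We first count the exponents that a table can supply. We then show that a semiring scheme uses few table entries for each exponent.

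### 4.1 Sums from a Chain

**Definition 4.2 (Chain).** A *chain of length $t$* is a sequence $a_0=1,a_1,\dots,a_t$ in which each $a_i$ with $i\ge1$ is a sum of two, possibly equal, members of $\{0,a_0,\dots,a_{i-1}\}$.

**Lemma 4.3 (Sum count).** *For a chain of length $t$, the number of integers that are sums of at most $h$ of its members, with repetition allowed and the empty sum included, is at most*

$$D(t,h)=\sum_{j=0}^{h}(h-j+1)\binom tj\le F_{t+h+2}.$$

For the chain $1,2,4,8,\dots$, a repeated entry can usually be replaced by the next entry, so one essentially counts subsets. A general chain has no such rule. We create one by perturbing its defining equations.

*Proof.* Let $\varepsilon$ be an indeterminate, and work in the ring $\mathcal R=\mathbb Q[z][[\varepsilon]]$. Put $x_0=z$. For $i\ge1$, let $u_i,v_i\in\{1,x_0,\dots,x_{i-1}\}$ correspond to the two summands of $a_i$, where $1$ corresponds to the summand $0$. Define $x_i\in\mathcal R$ by

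$$x_i=u_iv_i+\varepsilon x_i^2.\tag{4}$$

This equation determines the coefficients of $\varepsilon^0,\varepsilon^1,\dots$ in $x_i$ one after another. By induction on $i$, we have $x_i\equiv z^{a_i}\pmod\varepsilon$.

The ring $\mathcal R[\varepsilon^{-1}]$ is a vector space over the field $\mathbb F=\mathbb Q((\varepsilon))$. Let $\mathcal W$ be the subspace spanned by the monomials of degree at most $h$ in $x_0,\dots,x_t$.

*Upper bound on the dimension.* For $i\ge1$, equation (4) gives the rewriting rule

$$x_i^2=\varepsilon^{-1}(x_i-u_iv_i).$$

Applying it to a monomial does not raise the degree. Both resulting monomials are smaller in the lexicographic order with $x_t>\dots>x_0$, so the rewriting terminates. Hence $\mathcal W$ is spanned by the monomials

$$x_0^{\,e}\prod_{i\in J}x_i,\qquad J\subseteq\{1,\dots,t\},\quad e+|J|\le h.$$

There are $D(t,h)$ of these.

*Lower bound on the dimension.* For each integer $N$ that is a sum of at most $h$ members, fix one such representation. Let $y_N\in\mathcal W$ be the corresponding monomial, so that $y_N\equiv z^N\pmod\varepsilon$.

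Suppose that the $y_N$ satisfy a nontrivial linear relation over $\mathbb F$. Multiply it by a power of $\varepsilon$ so that its coefficients lie in $\mathbb Q[[\varepsilon]]$ and are not all divisible by $\varepsilon$. Reducing modulo $\varepsilon$ gives a nontrivial relation among distinct powers of $z$, which is impossible. So the $y_N$ are independent, and their number is at most $D(t,h)$.

*Fibonacci estimate.* We have $D(0,h)=h+1\le F_{h+2}$ and $D(t,0)=1\le F_{t+2}$. For $t,h\ge1$, Pascal's rule and induction on $t$ give

$$D(t,h)=D(t-1,h)+D(t-1,h-1)\le F_{t+h+1}+F_{t+h}=F_{t+h+2}.\qquad∎$$

### 4.2 Derivations

Fix a semiring scheme, and delete any product that equals zero. Call $1$, $z$ and the remaining products *items*.

**Definition 4.4 (Derivation).** Derivations and their exponents are defined recursively.

- The items $1$ and $z$ each have one derivation, of exponent $0$ and $1$ respectively.
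- A derivation of a linear combination is a choice of one item in it, together with a derivation of that item, whose exponent it inherits. An item of weight $c$ offers $c$ distinct choices.
- A derivation of $g_i=L_iR_i$ is an ordered pair of derivations of $L_i$ and $R_i$. Its exponent is the sum of theirs.

By distributivity, $[f]_N$ equals the number of derivations of $f$ with exponent $N$. We view a derivation as a binary tree whose internal nodes are occurrences of products.

For an item $g$, list its derivations by increasing exponent. The *order* $o(g)$ is the first exponent. The *gap* is the second exponent minus the first. It is zero in case of a tie, and infinite if $g$ has only one derivation.

Given an integer $K\ge1$, call an item *rigid* if its gap is at least $K$, and *flexible* otherwise. The items $1$ and $z$ are rigid. Let $t$ be the number of rigid products and $q$ the number of flexible ones, so that $t+q\le p$.

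**Lemma 4.5 (Table).** *The number $1$, followed by the orders of the rigid products in the order of computation, is a chain of length $t$.*

*Proof.* Let $g=LR$ be rigid. A derivation of $g$ with least exponent chooses an item $X$ in $L$ and an item $X'$ in $R$, and uses least derivations of both. Thus $o(g)=o(X)+o(X')$.

Suppose that $X$ is flexible. Its two lowest derivations then give two derivations of $g$ with exponents below $o(g)+K$, which contradicts the rigidity of $g$. So $X$ is rigid, and likewise $X'$. Each of them is $1$, $z$, or an earlier rigid product. ∎

**Lemma 4.6 (Single use).** *Suppose that $[f]_j\le1$ for all $j\le2K-2$. Then no flexible product occurs twice in a derivation of $f$ with exponent $N<K$.*

*Proof.* Suppose that a flexible product $g$ occurs twice. A product does not depend on itself, so the two occurrences are the roots of disjoint subtrees.

Let $\Delta_1,\Delta_2$ be the two lowest derivations of $g$. Replace the two subtrees by $(\Delta_1,\Delta_2)$, or alternatively by $(\Delta_2,\Delta_1)$. This gives two distinct derivations of $f$ with the same exponent $N'$.

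The original subtrees contributed at least $2\,o(g)$ to $N$. The new ones contribute at most $2\,o(g)+K-1$. Hence $N'\le N+K-1\le2K-2$ and $[f]_{N'}\ge2$, a contradiction. ∎

**Lemma 4.7 (Short representations).** *Under the hypothesis of Lemma 4.6, every $N<K$ with $[f]_N\ge1$ is a sum of at most $q+1$ members of the chain in Lemma 4.5.*

*Proof.* Take a derivation with exponent $N$. Each occurrence of a rigid item in it contributes exactly its order, because every other derivation of that item has exponent at least $K>N$.

Prune the tree at the topmost occurrences of rigid items. What remains is a binary tree whose internal nodes are flexible products. By Lemma 4.6 these are distinct, so the tree has at most $q$ internal nodes and at most $q+1$ leaves. The orders of the leaves sum to $N$, and each is $0$ or a member of the chain. ∎

### 4.3 Proof of Theorem 4.1

In case 1 put $K=k$, and in case 2 put $K=\lceil k/2\rceil$. In both cases,

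$$[f]_j=1\quad(j<K),\qquad[f]_j\le1\quad(j\le2K-2).$$

By Lemma 4.7, each of $0,1,\dots,K-1$ is a sum of at most $q+1$ members of a chain of length $t$. Lemma 4.3 gives

$$K\le D(t,q+1)\le F_{t+q+3}\le F_{p+3}.$$

The logarithmic forms follow from $F_n\le\varphi^{n-1}$ and $2<\varphi^2$. ∎

**Remark 4.8 (Small kernels).** For $p=0,1,2$, the bound allows $k=2,3,5$. These values are attained by the binary, ternary and quinary kernels. For $p=3$ and $p=4$ it allows at most $8$ and $13$ terms. The quinary kernel is thus the last semiring kernel that can have $2^p+1$ terms, since $F_{p+3}<2^p+1$ for all $p\ge3$.

## 5. General Weights

Integrality and positivity were used only to bound the number of table entries in each term. Some signed schemes obey the same bound because of their wiring.

### 5.1 Split Schemes

Call a product a *table product* if each of its factors is $1$, $z$, or an earlier table product. Call a scheme *split* if the two factors of a product never both depend, directly or indirectly, on the same non-table product. The weights may lie in any field.

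Horner's rule, the Paterson–Stockmeyer method [7] and the quinary kernel are split. The radix-9 kernel is not, because its quartic term enters both factors of the last product.

**Theorem 5.1 (Split schemes).** *The output of a split scheme with $p$ products has at most $F_{p+3}$ nonzero coefficients.*

*Proof.* Suppose that there are $t$ table products and $q=p-t$ others. The exponents of $z$ and of the table products form a chain of length $t$.

We claim that an expression depending on $r$ non-table products is a polynomial of degree at most $r+1$ in $z$ and the table products. Here a non-table product counts as depending on itself. The claim holds for $r=0$ and is preserved by linear combinations. The factors of a non-table product depend on disjoint sets, of sizes $r_1$ and $r_2$ say. The product then has $r=r_1+r_2+1$ and degree at most $r_1+r_2+2=r+1$.

Every exponent in the output is therefore a sum of at most $q+1$ chain members. Lemma 4.3 finishes the proof. ∎

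This bound tolerates both spillover and errors in the coefficients. It needs only that the first $k$ coefficients are nonzero.

### 5.2 Cost Analysis

The Fibonacci bound also limits updates that subtract only in the telescoping step (3).

**Corollary 5.2 (Radix updates).** *Suppose that $T_m$ is evaluated with $\mu$ products by a semiring scheme or by a split scheme. Then the telescoping update, which costs $\mu+2$ products, has coefficient*

$$\frac{\mu+2}{\log_2m}\ge\log_\varphi2\approx1.44.$$

*Proof.* Theorem 4.1 or Theorem 5.1 gives $m\le F_{\mu+3}\le\varphi^{\mu+2}$. ∎

Thus an exact kernel with coefficient below $\log_\varphi2$ must use a weight that is not a nonnegative integer. It must also feed some non-table product into both factors of a later product. Table 1 summarizes the rates.

**Table 1.** Coefficients of $\log_2k$.

| Method | Coefficient | Semiring scheme? |
|---|---|---|
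| Binary splitting [2] | 2.00 | Yes |
| Ternary splitting [3] | 1.89 | Yes |
| **Radix-10 (this paper)** | **1.81** | **Yes** |
| **Lower bound (this paper)** | **1.44** | **Applies to all** |
| Quinary [4, 5] | 1.72 | No |
| Iterated quinary [4] | 1.70 | No |
| Radix-9 [1] | 1.58 | No |
| Radix-15, approximate [1] | 1.54 | No |

## 6. Product Counts

Table 2 lists the length reached by each pure-radix semiring method for a given budget, together with the two upper limits on that length. The entries come from the exact counts $2r-2$, $3r-2$ and $6r-2$ for $r$ updates. We report no timing experiments.

**Table 2.** Series length $k$ for a budget of $p$ products.

| $p$ | Binary | Ternary | Radix-10 | Fibonacci limit $F_{p+3}$ | Degree limit $2^p+1$ |
|---|---|---|---|---|---|
| 4 | 8 | 9 | **10** | 13 | 17 |
| 10 | 64 | 81 | **100** | 233 | 1,025 |
| 16 | 512 | 729 | **1,000** | 4,181 | 65,537 |
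| 22 | 4,096 | 6,561 | **10,000** | 75,025 | 4,194,305 |

The radix-10 method is ahead from the first update. The Fibonacci limit falls below the degree limit by a factor that grows exponentially in $p$.

## 7. Related Work

Lei and Nakamura [2] gave binary splitting, and Dimitrov and Cooklev [3] combined it with radix 3. Dimitrov and Coelho [4] and Gustafsson et al. [5] used the two-product quinary kernel. The former also iterated the map $m\mapsto m^2+1$ on radices to reach $1.70$, using (3) to obtain the next power. Matsumoto, Takagi and Takagi [14] studied higher radices; we know their work only through the account in [1]. Sao [1] introduced the radix-9 kernel and the treatment of spillover that prompted our questions.

Counting parse trees is the standard route to lower bounds over semirings, as in Jerrum and Snir [8]. Their bounds concern polynomials in many variables. With one variable, products of powers can be reused freely, and this is why we separate rigid from flexible products. The condition defining split schemes is the multiplicative disjointness of Malod and Portier [11], applied above a table of powers.

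Counting sums of table entries also appears in fixed-base exponentiation. Brickell, Gordon, McCurley and Wilson [9] bound the number of reachable exponents by counting multisets. Lemma 4.3 sharpens such a count when the table must itself be built by a chain. Its proof uses a familiar idea from algebraic geometry: bound a Hilbert function by comparison with that of a complete intersection. See Chardin [10] for estimates of this kind. The windowing argument in Theorem 3.2 is Brauer's [6].

## 8. Conclusion

We asked how much of the radix-kernel saving is available with additions and multiplications alone. We obtained three results.

1. A six-product radix-10 update is exact over every semiring and lowers the coefficient from $1.89$ to $1.81$.
2. Every scheme with nonnegative integer weights has coefficient at least $\log_\varphi2\approx1.44$, even with spillover.
3. The same bound holds for split schemes with arbitrary weights.

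Three questions remain open.

1. *The exact constant.* Is radix 10 optimal among semiring schemes?
2. *The value of subtraction.* Our lower bound lies below $1.58$, so we have not shown that subtraction lowers the best asymptotic coefficient. Can the bound be raised above the radix-9 rate?
3. *Fractional weights.* Does the Fibonacci bound hold for all exact schemes with nonnegative real weights? Proposition 2.2 settles only the case of three products.

## References

[1] P. Sao. Fast evaluation of truncated Neumann series by low-product radix kernels. arXiv:2602.11843, 2026.

[2] L. Lei and T. Nakamura. A fast algorithm for evaluating the matrix polynomial $I+A+\cdots+A^{N-1}$. *IEEE Trans. Circuits Syst. I* 39 (1992), 299–300.

[3] V. S. Dimitrov and T. Cooklev. Hybrid algorithm for the computation of the matrix polynomial $I+A+\cdots+A^{N-1}$. *IEEE Trans. Circuits Syst. I* 42 (1995), 377–380.

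[4] V. S. Dimitrov and D. F. G. Coelho. On the computation of Neumann series. arXiv:1707.05846, 2017.

[5] O. Gustafsson et al. Approximate Neumann series or exact matrix inversion for massive MIMO? *Proc. IEEE Symposium on Computer Arithmetic*, 2017, 62–63.

[6] A. Brauer. On addition chains. *Bull. Amer. Math. Soc.* 45 (1939), 736–739.

[7] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2 (1973), 60–66.

[8] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29 (1982), 874–897.

[9] E. F. Brickell, D. M. Gordon, K. S. McCurley and D. B. Wilson. Fast exponentiation with precomputation. *EUROCRYPT '92*, LNCS 658, 200–207.

[10] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117 (1989), 305–318.

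[11] G. Malod and N. Portier. Characterizing Valiant's algebraic complexity classes. *J. Complexity* 24 (2008), 16–38.

[12] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[13] M. Mohri. Semiring frameworks and algorithms for shortest-distance problems. *J. Autom. Lang. Comb.* 7 (2002), 321–350.

[14] Matsumoto, Takagi and Takagi. *IEICE Trans. Fundamentals* E101-A (2018), 467–471, as cited in [1].
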